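\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}

\title{The Power of Auxiliary Variables and Branching in RLT Relaxations of Nonconvex Quadratic Programs: A Spectral Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bound that the reformulation-linearization technique (RLT) gives for a nonconvex quadratic program can be improved by branching, and also by describing the feasible region with auxiliary variables. We determine what these two devices can achieve. Let $\ell_\Lambda$ be the value of the RLT relaxation under the additional constraint that $X-xx^T$ has spectral norm at most $\Lambda$. For well-scaled instances in $n$ variables, which include the box-constrained ones, we prove the following up to errors $o(n)$. A lower bound can be certified with $2^{o(n)}$ subproblems, each using $o(n)$ auxiliary variables and any number of constraints, if and only if it is at most $\ell_\Lambda$ for every fixed $\Lambda$. Whenever this is possible, one explicit eigenvector branching rule succeeds without auxiliary variables. The same holds for the SDP-RLT relaxation. The main tool is a dimension-free embedding result for covers of a polytope by projections of polytopes.
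\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the quadratic program
\[
\textrm{(QP)}\quad \ell^*=\min_{x\in\R^n}\{q(x):x\in F\},
\]
where
\[
q(x)=\tfrac12x^TQx+c^Tx,\qquad F=\{x\in\R^n:G^Tx\le g\}.
\]
The symmetric matrix $Q$ may be indefinite, and $G\in\R^{n\times m}$. We assume that equations have been eliminated and that $F$ is a polytope with nonempty interior.

The reformulation-linearization technique (RLT) multiplies the constraints of $F$ in pairs and replaces $xx^T$ by a matrix variable $X$. This yields a polytope $\cR(F)$, and the minimum of
\[
f(x,X)=\tfrac12\langle Q,X\rangle+c^Tx
\]
over $\cR(F)$ is a lower bound $\ell_R^*$ on $\ell^*$. Adding the constraint $X\succeq xx^T$ gives the SDP-RLT relaxation, with feasible region $\cR^+(F)$.

When these bounds are too weak, the usual remedy is to split $F$ and relax each piece. Qiu and \Yildirim~\cite{QY} pointed out a second remedy. The RLT bound depends on how $F$ is formulated: writing $x$ as a convex combination of the vertices of $F$ never weakens the bound and can strictly improve it. That formulation needs one variable per vertex. This raises the question of how much can be gained at a moderate price, by any reformulation, any branching scheme, or any combination of the two.

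We answer this question instance by instance, in terms of the quantity
\begin{equation}\label{eq:ell}
\ell_\Lambda=\min\{f(x,X):(x,X)\in\cR(F),\ \|X-xx^T\|\le\Lambda\},\qquad\Lambda\ge0,
\end{equation}
where $\|\cdot\|$ is the spectral norm. As $\Lambda$ grows, $\ell_\Lambda$ decreases from $\ell^*$ to $\ell_R^*$. The points in \eqref{eq:ell} may be far from rank one, but their deviation from rank one is spread over many directions. Our contributions are the following.

\begin{enumerate}
\item For well-scaled instances, we characterize up to $o(n)$ the bounds that can be certified with $2^{o(n)}$ pieces and $o(n)$ auxiliary variables per piece. They are the bounds that are at most $\ell_\Lambda$ for every fixed $\Lambda$ (Theorem~\ref{thm:main}). The pieces and their formulations may depend on the objective and may have any number of constraints.

\item We give a single branching rule that attains this limit (Proposition~\ref{prop:tree}). At this scale it is therefore as strong as every other branching rule and every reformulation with $o(n)$ auxiliary variables.

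\item We prove a geometric result that is valid for all polytopes (Proposition~\ref{prop:embed}). If the projections of $N$ polytopes with $d$ auxiliary variables cover $F$, then one of these polytopes contains an affine image of a prescribed bounded part of $F$. Apart from a slight shrinking, the distortion is $O(d+\ln N)$, independently of $n$ and $m$.

\item We evaluate the limit for several classes. For Gaussian box-constrained instances, it equals the root SDP-RLT bound. For direct sums of copies of any instance, it equals the root bound, and this remains true at every fixed level of the RLT hierarchy.

\item We show that the restriction to $o(n)$ auxiliary variables cannot be relaxed to $O(n)$, since $m-n$ auxiliary variables always suffice to match the vertex formulation (Proposition~\ref{prop:dual}).
\end{enumerate}

Our model requires the pieces to cover $F$. It does not include methods that discard feasible points by optimality conditions, such as that of~\cite{BV}, or arbitrary cutting planes in the variables $(x,X)$.

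Sections~\ref{sec:lit} and~\ref{sec:not} discuss earlier work and notation, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:geom} proves the embedding result, and Section~\ref{sec:limit} derives the limit on all schemes from it. Section~\ref{sec:tree} presents the branching rule and the characterization. Section~\ref{sec:impl} treats the applications, and Section~\ref{sec:concl} lists open questions.

\subsection{Literature Review}\label{sec:lit}

RLT-based branch-and-bound for (QP) was developed by Sherali and Tuncbilek~\cite{ST}, and the effect of the semidefinite constraint was studied by Anstreicher~\cite{An}. Our starting point is~\cite{QY}, which shows that each pair of vertices of $F$ generates a vertex of $\cR(F)$ and compares the original formulation with the vertex formulation. Tawarmalani~\cite{Ta} builds finite hierarchies from barycentric coordinates. Ahmadi, Dash, Hua, and Stellato~\cite{ADHS} combine spatial subdivision with semidefinite certificates. These works construct stronger bounds, whereas we ask what all reformulations and subdivisions of a given size can do.

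Eigenvectors have long been used for branching. Vavasis~\cite{Va} subdivides the negative eigenspace of $Q$. Saxena, Bonami, and Lee~\cite{SBL} derive disjunctions from eigenvectors of $X-xx^T$, and Nohra, Raghunathan, and Sahinidis~\cite{NRS} select branching variables spectrally. The contrast between few and many large eigenvalues also underlies subspace enumeration~\cite{ABS}. Our rule belongs to this family. It takes its directions from a dual solution that changes along the tree, and it comes with a matching impossibility result.

For integer programs, Dey, Dubey, and Molinaro~\cite{DDM} prove exponential lower bounds for trees with general split disjunctions, on specific families of instances. Lower bounds on extended formulations~\cite{Ya,FMPTW,LRS} concern the size of one relaxation that serves a whole class of objectives. Here the objective is fixed and the number of constraints is unlimited. For the Gaussian instances of Section~\ref{sec:box}, the value of the basic semidefinite relaxation is due to Montanari and Sen~\cite{MS}, and there is evidence that no efficient algorithm certifies a better bound~\cite{BKW}. We know of no earlier result that limits the RLT bound over all formulations with few auxiliary variables, or that characterizes the bounds attainable by subexponential spatial branching.

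That convex sets of not too small measure have large substructures is a familiar theme, as in the convexified Sauer--Shelah theorem~\cite{SzT} and in partial coloring~\cite{Ro}. We need an affine copy inside the set, and we need it to be close to the identity. Our proof borrows the use of exponential families on a convex body from the entropic barrier~\cite{BE}, and a pigeonhole argument along a chain of refinements from the strong regularity lemma~\cite{AFKS}.

\subsection{Notation}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm, the nuclear norm, and the trace inner product are $\|\cdot\|_F$, $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$. The closed Euclidean unit ball is $\B$, the vector of ones is $e$, and the columns of $G$ are $G_1,\dots,G_m$. The orthogonal projection onto a subspace $U$ is $\Pi_U$, and $\pi:\R^n\times\R^d\to\R^n$ is the projection onto the first factor. The support function of a polytope $K$ is $h_K(u)=\max_{y\in K}u^Ty$.

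\section{Preliminaries}\label{sec:prelim}

In this section, we define the model and state the facts on log-concave measures that we use.

\subsection{Relaxations and Schemes}

For a nonempty polytope $K$ in any dimension, let $\cR(K)$ be the set of pairs $(x,X)$, with $X$ symmetric, such that
\begin{equation}\label{eq:rlt}
\phi(x)\psi(x)+\nabla\phi^T(X-xx^T)\nabla\psi\ge0
\end{equation}
for all affine functions $\phi,\psi$ that are nonnegative on $K$. The left-hand side is the linearization of $\phi\psi$. By Farkas' lemma, it suffices to take $\phi$ and $\psi$ among the constant $1$ and the inequalities of any description of $K$. Hence $\cR(K)$ is the usual RLT feasible region, which is a polytope~\cite[Lemma 3.2]{QY}. We put $\cR^+(K)=\{(x,X)\in\cR(K):X\succeq xx^T\}$, and we define $\ell^+_\Lambda$ by \eqref{eq:ell} with $\cR^+(F)$ in place of $\cR(F)$.

The following observation is the mechanism behind~\cite[Proposition 3.4]{QY}.

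\begin{lemma}\label{lem:push}
Let $\Phi(y)=b+Ay$ map a polytope $D$ into a polytope $K$. If $(y,yy^T+\Sigma)\in\cR(D)$, then $(\Phi(y),\Phi(y)\Phi(y)^T+A\Sigma A^T)\in\cR(K)$. The same holds for $\cR^+$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:rlt} to $\phi\circ\Phi$ and $\psi\circ\Phi$, and note that $\Sigma\succeq0$ implies $A\Sigma A^T\succeq0$.
\end{proof}

An \emph{$(N,d)$-scheme} for $F$ is a family of nonempty polytopes $K_1,\dots,K_N\subseteq\R^n\times\R^d$ with
\[
F\subseteq\pi(K_1)\cup\dots\cup\pi(K_N).
\]
Its \emph{RLT bound} is the minimum of $f$ over $\cR(K_1)\cup\dots\cup\cR(K_N)$, where $f$ ignores all entries that involve the last $d$ variables. This is a lower bound on $\ell^*$. Its \emph{SDP-RLT bound} is defined in the same way from $\cR^+$. Requiring bounded pieces loses nothing, because a polyhedron $K$ can be replaced by the convex hull of one preimage of each vertex of $\pi(K)\cap F$.

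A reformulation with $d$ auxiliary variables is a $(1,d)$-scheme. A \emph{branching tree} is obtained from $F$ by repeatedly splitting a piece by a hyperplane, and its $N$ leaves form an $(N,0)$-scheme.

Since the spectral norm depends on coordinates, we need a normalization. For $\kappa\ge1$, an instance is \emph{$\kappa$-scaled} if
\begin{equation}\label{eq:scaled}
g=e,\qquad \|G\|\le\kappa,\qquad F\subseteq\sqrt n\,\B,\qquad \|Q\|\le1,\qquad\|c\|\le\sqrt n .
\end{equation}
The last two conditions fix the unit of the objective and give $|q|\le\frac32n$ on $F$. The box $[-1,1]^n$ satisfies the first three with $\kappa=\sqrt2$. Every centrally symmetric polytope with $m$ inequalities satisfies them with $\kappa=\sqrt{m/n}$, in coordinates with the center at the origin, $g=e$, and $GG^T=(m/n)I$. After an affine change of variables, the Cartesian powers of a fixed polytope also satisfy them with a fixed $\kappa$.

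\subsection{Log-Concave Measures}

Marginals of log-concave functions are log-concave, and so is the tail function $t\mapsto\mu(\phi>t)$ of a concave function $\phi$ under a log-concave measure $\mu$. See~\cite{BGVV} for these facts. We also use the following known results.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(i)] \textup{(\cite{Bo}, see also~\cite[Section 2.2]{BGVV})} If $h$ is log-concave and integrable on $(0,\infty)$, then $J(r)=\Gamma(r)^{-1}\int_0^\infty t^{r-1}h(t)\,dt$ is log-concave on $(0,\infty)$.
\item[(ii)] \textup{(\cite{BL,BoL})} Let $\mu$ be a probability measure with density $e^{-V}$ on an open convex set, where $\nabla^2V\succeq I$, and let $Y\sim\mu$. Then
\begin{equation}\label{eq:poincare}
\operatorname{Var}\phi(Y)\le\E\|\nabla\phi(Y)\|^2
\end{equation}
for smooth $\phi$. Moreover, for each probability measure $\nu\ll\mu$, there is a coupling of $Y$ with $Z\sim\nu$ such that
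\begin{equation}\label{eq:transport}
\E\|Y-Z\|^2\le2\int\ln\frac{d\nu}{d\mu}\,d\nu .
\end{equation}
\item[(iii)] \textup{(\cite[Chapter 9]{BN})} Let $Y$ have a density that vanishes outside a polytope $P$ and is positive in its interior, and let $\varphi(v)=\ln\E e^{v^TY}$. Then $\nabla\varphi$ is a diffeomorphism from $\R^n$ onto the interior of $P$.
\end{enumerate}
\end{lemma}

Let $\phi$ be a concave function that is positive almost surely under a log-concave probability measure. Applying (i) to its tail function gives $J(r)=\E\phi^r/\Gamma(r+1)$ and $J(0+)=1$. Therefore,
\begin{equation}\label{eq:moments}
\E\phi^{2d}\le\binom{2d}{d}(\E\phi^d)^2,\qquad d=1,2,\dots.
\end{equation}

\section{A Geometric Property of Schemes}\label{sec:geom}

In this section, we work with a polytope of the form
\begin{equation}\label{eq:P}
P=\{y\in\R^n:a_i^Ty\le1,\ i=1,\dots,m\},\qquad\sum_{i=1}^ma_ia_i^T\preceq I,
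\end{equation}
where each $a_i\ne0$. Any polytope with nonempty interior can be brought into this form by an affine map that sends a prescribed interior point to the origin.

The plan is as follows. We put a measure on $P$ and select a piece whose projection has measure at least $1/N$. A transport inequality gives a random point of this piece that is close to a random point of $P$. Reweighting these points produces enough points of the piece to contain a copy of $P\cap R\B$.

\subsection{A Reference Measure}

We first construct a measure that is well conditioned, regardless of the number of constraints.

\begin{lemma}\label{lem:measure}
There is a probability measure $\mu$ with mean zero and density $e^{-V}$ on the interior of $P$, where $\nabla^2V\succeq I$, such that $Y\sim\mu$ and $\varphi(v)=\ln\E e^{v^TY}$ satisfy the following.
\begin{enumerate}
\item[(i)] $\nabla^2\varphi\preceq I$ everywhere, and $\frac1{10}I\preceq\Cov Y\preceq I$.
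\item[(ii)] If $0<\beta\le1$ and $y\in(1-\beta)P$, then $\varphi(v)\ge v^Ty-5\|y\|^2/\beta^2$ for all $v\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s_i(y)=1-a_i^Ty$. For $\theta\in\R^n$, consider the probability density on $P$ given by
\[
e^{-V_\theta(y)}\propto e^{\theta^Ty-\|y\|^2/2}\prod_{i=1}^ms_i(y)^2,\qquad\nabla^2V_\theta=I+2\sum_{i=1}^m\frac{a_ia_i^T}{s_i^2}.
\]
By Lemma~\ref{lem:facts}(iii), each interior point $y$ of $P$ is the mean of exactly one of these measures, which we call $\mu^y$. We take $\mu=\mu^0$. If $\nabla\varphi(v)=y$, then $\nabla^2\varphi(v)=\Cov\mu^y$, and $\Cov\mu^y\preceq I$ by \eqref{eq:poincare}.

Fix $y\in(1-\beta)P$, and take expectations with respect to $\mu^y$. Then $\E s_i\ge\beta$. The density of $s_i$ has the form $t^2h(t)$ with $h$ log-concave on $(0,\infty)$. In the notation of Lemma~\ref{lem:facts}(i), we have $2J(3)=1$, $\E s_i^{-2}=J(1)$, and $\E s_i=6J(4)$. Since $J(1)J(4)^2\le J(3)^3$, we obtain $\E s_i^{-2}\le\frac92(\E s_i)^{-2}$. Hence
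\[
\E\nabla^2V_\theta\preceq(1+9\beta^{-2})I\preceq10\beta^{-2}I .
\]
The density, extended by zero, has a Lipschitz gradient and compact support. For $Y'\sim\mu^y$, integration by parts therefore gives
\[
\E[(Y'-y)\nabla V_\theta^T]=I,\qquad\E[\nabla V_\theta\nabla V_\theta^T]=\E\nabla^2V_\theta .
\]
The Cauchy--Schwarz inequality now yields $\Cov\mu^y\succeq(\E\nabla^2V_\theta)^{-1}\succeq\frac{\beta^2}{10}I$. The case $\beta=1$ completes the proof of (i).

The convex conjugate $\varphi^*$ and its gradient vanish at the origin. On $(1-\beta)P$, we have $\nabla^2\varphi^*(y)=(\Cov\mu^y)^{-1}\preceq10\beta^{-2}I$. Thus $\varphi^*(y)\le5\|y\|^2/\beta^2$ on this set, which is (ii).
\end{proof}

We keep $\mu$, $Y$, and $\varphi$ for the rest of this section. For $v\in\R^n$, define the weight $L_v=e^{v^TY-\varphi(v)}$. It satisfies
\begin{equation}\label{eq:weights}
\E L_v=1,\qquad\E[L_vY]=\nabla\varphi(v),\qquad\E L_v^2=e^{\varphi(2v)-2\varphi(v)}\le e^{\|v\|^2}.
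\end{equation}
Our next result shows that the mean of a given random vector reacts to these weights only in a limited number of directions.

\begin{lemma}\label{lem:bessel}
Let $\Xi$ be a square integrable random vector with mean zero, defined on the same probability space as $Y$, and let $\tau,\gamma>0$. There is a subspace $U\subseteq\R^n$ with
\[
\dim U\le\tau^2e^{\tau^2}\gamma^{-2}\,\E\|\Xi\|^2
\]
such that $\|\E[L_v\Xi]\|\le\gamma$ for all $v\in U^\perp$ with $\|v\|\le\tau$.
\end{lemma}
\begin{proof}
Choose a maximal family of pairwise orthogonal vectors $v_1,\dots,v_r$ with $\|v_j\|\le\tau$ and $\|\E[L_{v_j}\Xi]\|>\gamma$. These vectors are nonzero. Let $U$ be their span. By maximality, only the bound on $r$ remains to be proved. For real $\alpha_1,\dots,\alpha_r$, inequality \eqref{eq:poincare}, orthogonality, and \eqref{eq:weights} give
\[
\E\Big(\sum_j\alpha_j(L_{v_j}-1)\Big)^2\le\E\Big\|\sum_j\alpha_jL_{v_j}v_j\Big\|^2\le\tau^2e^{\tau^2}\sum_j\alpha_j^2 .
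\]
Let $\xi$ be a coordinate of $\Xi$, and take $\alpha_j=\E[L_{v_j}\xi]=\E[(L_{v_j}-1)\xi]$. The Cauchy--Schwarz inequality yields $\sum_j\alpha_j^2\le\tau^2e^{\tau^2}\E\xi^2$. Summing over all coordinates, we obtain $r\gamma^2\le\tau^2e^{\tau^2}\E\|\Xi\|^2$.
\end{proof}

\subsection{Normalizing One Piece}

A piece of large measure can still be very thin in some directions. The next lemma removes this difficulty by a change of variables that is close to the identity. It also explains why $d$ and $\ln N$ play the same role.

\begin{lemma}\label{lem:normal}
Let $K\subseteq\R^n\times\R^d$ be a polytope with $\mu(\pi(K))\ge1/N$, and let $k=d+\ln N$. There exist $d'\le d$, a polytope $K'\subseteq\R^n\times\R^{d'}$, an affine map $\Psi$ with $\Psi(K')\subseteq K$, and a random vector $W\in K'$ coupled with $Y$, such that:
\begin{enumerate}
\item[(i)] $\pi\Psi(y,w)=b+A_1y$, where $\|b\|^2\le3k$ and $\|A_1-I\|_F^2\le300k$;
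\item[(ii)] $S=W-(Y,0)$ satisfies $\E S=0$ and $\E\|S\|^2\le121k$;
\item[(iii)] $h_{K'}(u)\ge\frac14$ for every unit vector $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace $K$ by $K\cap\pi^{-1}(P)$. Since $\pi(K)$ has nonempty interior, the affine hull of $K$ can be parametrized by $y$ and at most $d$ further coordinates. We may therefore assume that $K$ is full-dimensional and take $d'=d$.

Let $Z=(Z_1,Z_2)$ have the log-concave density on $K$ that is proportional to $e^{-V(y)}$, and let $\nu$ be the law of $Z_1$. On $\pi(K)$, the density $d\nu/d\mu$ is proportional to the volume of the fiber of $K$ over $y$. By the Brunn--Minkowski inequality, this volume equals $\phi(y)^d$ for a concave function $\phi$; it is constant if $d=0$. Jensen's inequality and \eqref{eq:moments}, applied to $\mu$ conditioned on $\pi(K)$, give
\[
\int\ln\frac{d\nu}{d\mu}\,d\nu\le\ln\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu\le\ln(4^dN).
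\]
By \eqref{eq:transport}, we can couple $Y$ and $Z$ so that $\E\|Y-Z_1\|^2\le3k$. With $b=\E Z_1$, this means that $\|b\|^2+\E\|Y-(Z_1-b)\|^2\le3k$.

Define
\[
C_0=\Cov Y,\qquad\bar Y=C_0^{-1/2}Y,\qquad\bar Z=C_0^{-1/2}(Z_1-b),\qquad M=(\Cov\bar Z)^{1/2}.
\]
Then $\E\|\bar Y-\bar Z\|^2\le30k$ by Lemma~\ref{lem:measure}(i). If $u$ is a unit eigenvector of $M$ with eigenvalue $\sigma$, then $u^T\bar Z$ and $u^T\bar Y$ have $L^2$-norms $\sigma$ and $1$. Hence $(\sigma-1)^2\le\E(u^T(\bar Y-\bar Z))^2$. Summing over an orthonormal eigenbasis, we obtain
\[
\E\|M^{-1}\bar Z-\bar Z\|^2=\|M-I\|_F^2\le30k .
\]
Thus $W_1=C_0^{1/2}M^{-1}\bar Z$ has covariance $C_0$ and satisfies $\E\|W_1-Y\|^2\le120k$. Furthermore, $Z_1=b+A_1W_1$ with $A_1=C_0^{1/2}MC_0^{-1/2}$, and $\|A_1-I\|_F^2\le10\|M-I\|_F^2\le300k$.

Obtain $W_2$ by orthonormalizing the coordinates of $Z_2$ in $L^2$ against the constants and the coordinates of $Z_1$. Then $W=(W_1,W_2)$ has mean zero and covariance $\operatorname{diag}(C_0,I)$, and $Z=\Psi(W)$ for an affine bijection $\Psi$. Let $K'=\Psi^{-1}(K)$. Since $\E\|W_2\|^2=d$, both (i) and (ii) hold.

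Finally, apply \eqref{eq:moments} with exponent $d=1$ to $h_{K'}(u)-u^TW$. It shows that the mean of this variable is at least its standard deviation. Therefore, $h_{K'}(u)\ge1/\sqrt{10}>\frac14$.
\end{proof}

\subsection{The Embedding}

We can now prove the main result of this section.

\begin{proposition}\label{prop:embed}
For all $R\ge1$ and $\epsilon\in(0,1)$, there is a constant $C=C(R,\epsilon)$ with the following property. Let $P$ be given by \eqref{eq:P}, and let $K_1,\dots,K_N$ be an $(N,d)$-scheme for $P$. Then there are an index $j$ and an affine map $\Phi:\R^n\to\R^n\times\R^d$ such that
\[
\Phi(P\cap R\B)\subseteq K_j,\qquad\pi\Phi(y)=b+(1-\epsilon)Ay,
\]
where
\[
\|b\|^2+\|A-I\|_F^2\le C\,(d+\ln N).
\]
Moreover, $\ln C$ is bounded by a polynomial in $R/\epsilon$.
\end{proposition}
\begin{proof}
Choose $j$ with $\mu(\pi(K_j))\ge1/N$ and apply Lemma~\ref{lem:normal} to $K_j$. We use the notation of that lemma. Set
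\[
\beta=\frac\epsilon3,\qquad\gamma=\frac\beta{16},\qquad\tau=\frac{5R^2}{\beta^2\gamma},\qquad t=\Big\lceil\frac{\tau^2}{\gamma^2}\Big\rceil,\qquad t'=\Big\lceil\frac{2R}\beta\Big\rceil .
\]

First, we build a chain of subspaces $\{0\}=U_0\subseteq U_1\subseteq\dots\subseteq U_t$ of $\R^n$. Given $U_l$, apply Lemma~\ref{lem:bessel} to $\Xi=(S,\Pi_{U_l}Y)$, and add the resulting subspace to $U_l$ to obtain $U_{l+1}$. Then
\begin{equation}\label{eq:chain}
\|\E[L_vS]\|\le\gamma,\qquad\|\Pi_{U_l}\nabla\varphi(v)\|\le\gamma\qquad\text{for all }v\in U_{l+1}^\perp,\ \|v\|\le\tau .
\end{equation}
Since $\E\|\Xi\|^2\le121k+\dim U_l$, induction gives $\dim U_t\le121k\,(1+\tau^2e^{\tau^2}\gamma^{-2})^t$.

Next, we claim that
\begin{equation}\label{eq:section}
y\in U_t^\perp\cap(1-\beta)P\cap R\B\quad\Longrightarrow\quad((1-\beta)y,0)\in K'.
\end{equation}
Fix such a point $y$ and a unit vector $u=(u_1,u_2)\in\R^n\times\R^{d'}$. The vectors $(\Pi_{U_{l+1}}-\Pi_{U_l})u_1$, $0\le l<t$, are pairwise orthogonal, and their sum has norm at most $1$. So one of them has norm at most $\gamma/\tau$. For this $l$, write
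\[
u_1=\Pi_{U_l}u_1+(\Pi_{U_{l+1}}-\Pi_{U_l})u_1+v .
\]
Then $v\in U_{l+1}^\perp$, $\|v\|\le1$, and $v^Ty=u_1^Ty$. The point $\E[L_{\tau v}W]$ lies in $K'$, because it is a weighted average of points of $K'$. Moreover, $\|\nabla\varphi(\tau v)\|\le\tau$ by Lemma~\ref{lem:measure}(i). Using \eqref{eq:weights} and \eqref{eq:chain}, we obtain
\[
h_{K'}(u)\ge u^T\E[L_{\tau v}S]+u_1^T\nabla\varphi(\tau v)\ge v^T\nabla\varphi(\tau v)-3\gamma .
\]
By convexity of $\varphi$, by $\varphi(0)=0$, and by Lemma~\ref{lem:measure}(ii),
\[
v^T\nabla\varphi(\tau v)\ge\frac{\varphi(\tau v)}\tau\ge v^Ty-\frac{5R^2}{\beta^2\tau}=u_1^Ty-\gamma .
\]
Hence $h_{K'}(u)\ge u_1^Ty-\beta/4$. Combining this with $h_{K'}(u)\ge1/4$, with weights $1-\beta$ and $\beta$, gives $h_{K'}(u)\ge(1-\beta)u_1^Ty$. Since $u$ was arbitrary, \eqref{eq:section} follows.

It remains to map $P\cap R\B$ into $U_t^\perp$ while almost preserving the constraints. A single orthogonal projection need not do so, and we average several. Let $U'_0=U_t$ and
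\[
U'_{l+1}=U'_l+\operatorname{span}\{a_i:\|\Pi_{U'_l}a_i\|>\beta/(2R)\}.
\]
By \eqref{eq:P}, we have $\sum_i\|\Pi_{U'_l}a_i\|^2\le\dim U'_l$. Therefore, $\dim U'_{l+1}\le(1+4R^2/\beta^2)\dim U'_l$. Define
\[
A_2=\frac1{t'}\sum_{l=0}^{t'-1}(I-\Pi_{U'_l}).
\]
The range of $A_2$ lies in $U_t^\perp$, and we have $\|A_2\|\le1$ and $\|A_2-I\|_F^2\le\dim U'_{t'}$.

Let $y\in P\cap R\B$, fix $i$, and consider the numbers $a_i^T(I-\Pi_{U'_l})y$. As long as $\|\Pi_{U'_l}a_i\|\le\beta/(2R)$, they are at most $1+\beta/2$. At the first index where this inequality fails, the number is at most $R$. At all later indices it is zero, since $a_i\in U'_l$. Thus
\[
a_i^TA_2y\le1+\beta/2+R/t'\le1+\beta .
\]
It follows that $(1-\beta)^2A_2y$ satisfies the hypothesis of \eqref{eq:section}, so $((1-\beta)^3A_2y,0)\in K'$. Since $0\in K'$ and $1-\epsilon\le(1-\beta)^3$, we also have $((1-\epsilon)A_2y,0)\in K'$.

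We finally take $\Phi(y)=\Psi((1-\epsilon)A_2y,0)$ and $A=A_1A_2$. Then
\[
\|A-I\|_F\le\|A_1-I\|_F+\|A_2-I\|_F\le\sqrt{300k}+\sqrt{\dim U'_{t'}} ,
\]
and the dimension estimates above complete the proof.
\end{proof}

\section{Limits of Reformulation and Branching}\label{sec:limit}

In this section, we show that no scheme with small $d+\ln N$ can improve substantially on $\ell_\Lambda$. The reason is that a feasible point of \eqref{eq:ell} remains RLT-feasible when $F$ is cut down to a neighborhood of bounded radius, and Proposition~\ref{prop:embed} moves such a neighborhood into one piece. We start with a simple estimate.

\begin{lemma}\label{lem:objective}
Suppose that $\|Q\|\le1$, $\|c\|\le\sqrt n$, $\|x\|\le\sqrt n$, and $\|\Sigma\|\le\Lambda$, where $\Lambda\ge1$. If $\|\hat x-x\|\le\eta\sqrt n$ and $\|A-I\|_F\le\eta\sqrt n$ for some $\eta\le1$, then
\[
f(\hat x,\hat x\hat x^T+A\Sigma A^T)\le f(x,xx^T+\Sigma)+4\Lambda\eta n .
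\]
\end{lemma}
\begin{proof}
We have $f(x,xx^T+\Sigma)=q(x)+\frac12\langle Q,\Sigma\rangle$. Since $\|\nabla q(x)\|\le2\sqrt n$, we obtain $q(\hat x)-q(x)\le\frac52\eta n$. Furthermore,
\[
\|A\Sigma A^T-\Sigma\|_*\le2\|A-I\|_F\|\Sigma\|_F+\Lambda\|A-I\|_F^2\le3\Lambda\eta n .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:limit}
For all $\kappa,\Lambda\ge1$ and $\epsilon\in(0,1)$, there is $\delta>0$ with the following property. For every $\kappa$-scaled instance, every $(N,d)$-scheme with $d+\ln N\le\delta n$ has RLT bound at most $\ell_\Lambda+\epsilon n$ and SDP-RLT bound at most $\ell^+_\Lambda+\epsilon n$. Moreover, $\ln(1/\delta)$ is bounded by a polynomial in $\kappa\Lambda/\epsilon$.
\end{proposition}
\begin{proof}
Let $(\bar x,\bar x\bar x^T+\Sigma)$ attain $\ell_\Lambda$. Set
\[
\beta=\frac\epsilon{12\Lambda},\qquad R_0=\frac{\Lambda\kappa^2}{\beta^2},\qquad\delta=\frac{\beta^2}{C(2R_0,\beta)},\qquad z=(1-\beta)\bar x .
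\]
The map $x\mapsto(1-\beta)x$ sends $F$ into itself. By Lemma~\ref{lem:push}, $(z,zz^T+(1-\beta)^2\Sigma)\in\cR(F)$. The slacks $s_i=1-G_i^Tz$ are at least $\beta$. In the variable $y=(\kappa/\beta)(x-z)$, the polytope $F$ therefore takes the form \eqref{eq:P}, with $a_i=\beta G_i/(\kappa s_i)$; trivial constraints are dropped. Our point becomes $(0,\Sigma_0)\in\cR(P)$, where $\|\Sigma_0\|\le R_0$.

Choose a polytope $D$ with $R_0\B\subseteq D\subseteq2R_0\B$. Its inequalities have the form $u^Ty\le1$ with $\|u\|\le1/R_0$. For any two such vectors $u,u'$ and any $i$,
\[
1+a_i^T\Sigma_0u\ge0,\qquad1+u^T\Sigma_0u'\ge0 .
\]
Hence $(0,\Sigma_0)\in\cR(P\cap D)$.

Apply Proposition~\ref{prop:embed} with parameters $2R_0$ and $\beta$ to the given scheme, written in the variable $y$. We obtain an affine map of $P\cap D$ into some piece $K_j$, with $\|b\|^2+\|A-I\|_F^2\le\beta^2n$. By Lemma~\ref{lem:push}, $\cR(K_j)$ contains a point whose entries in the original variables are $(\hat x,\hat x\hat x^T+\hat A\Sigma\hat A^T)$, where
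\[
\hat x=z+(\beta/\kappa)b,\qquad\hat A=(1-\beta)^2A .
\]
We have $\|\hat x-\bar x\|\le2\beta\sqrt n$ and $\|\hat A-I\|_F\le3\beta\sqrt n$. By Lemma~\ref{lem:objective} with $\eta=3\beta$, the objective value of this point is at most $\ell_\Lambda+\epsilon n$. Every step preserves positive semidefiniteness, so the same proof applies to $\ell^+_\Lambda$.
\end{proof}

\section{A Branching Rule That Attains the Limit}\label{sec:tree}

In this section, we prove a converse of Proposition~\ref{prop:limit} and deduce the characterization. Problem \eqref{eq:ell} is not convex, so we first replace it by convex problems attached to a \emph{center} $z\in F$. Let
\[
X_z=X-xz^T-zx^T+zz^T
\]
be the linearization of $(x-z)(x-z)^T$.

\begin{lemma}\label{lem:certificate}
Let $\rho>0$, $\Lambda=2\rho^2$, $t\le\ell_\Lambda$, and $\Delta\ge\max_Fq-t$. For each $z\in F$, there are a vector $h$ and a symmetric matrix $M$ with $\rho\|h\|+\rho^2\|M\|_*\le\Delta$ such that
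\begin{equation}\label{eq:certificate}
f(x,X)+h^T(x-z)+\langle M,X_z\rangle\ge t\qquad\text{for all }(x,X)\in\cR(F).
\end{equation}
The same holds with $\ell^+_\Lambda$ and $\cR^+(F)$.
\end{lemma}
\begin{proof}
Note that $\Delta\ge0$. Let $(x,X)\in\cR(F)$ and $\sigma=\max\{\|x-z\|/\rho,\ \|X_z\|/\rho^2\}$. If $\sigma\le1$, then $X-xx^T=X_z-(x-z)(x-z)^T$ has norm at most $\Lambda$, so $f(x,X)\ge t$. If $\sigma>1$, then the previous case applies to the point $\sigma^{-1}(x,X)+(1-\sigma^{-1})(z,zz^T)$. This gives $f(x,X)\ge t-(\sigma-1)(q(z)-t)$. In both cases, $f(x,X)+\Delta\sigma\ge t$.

Now $\Delta\sigma$ is the maximum of $h^T(x-z)+\langle M,X_z\rangle$ over the compact convex set of pairs with $\rho\|h\|+\rho^2\|M\|_*\le\Delta$. The assertion follows from the minimax theorem. The proof for $\cR^+(F)$ is identical.
\end{proof}

The pair $(h,M)$ is a dual solution of $\min\{f+\Delta\sigma:(x,X)\in\cR(F)\}$. This is a semidefinite program of size polynomial in $n$ and $m$, and its data do not involve $\ell_\Lambda$.

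We now describe the rule, which has a further parameter $w\ge1$. To \emph{query} a unit vector $u$ at the center $z$, we split the current piece into the slabs
\[
\zeta\le\frac{u^T(x-z)}w\le\zeta+1\ \ (\zeta\ge1),\qquad\frac{|u^T(x-z)|}w\le1\ \ (\zeta=0),\qquad\zeta-1\le\frac{u^T(x-z)}w\le\zeta\ \ (\zeta\le-1),
\]
where $\zeta$ is an integer, and we discard empty pieces. A query is a sequence of splits by parallel hyperplanes. We call $\zeta$ the \emph{answer}. The rule starts with the piece $F$ and the center $z=0$, and it proceeds in rounds.

\begin{enumerate}
\item Obtain $(h,M)$ for the current center from Lemma~\ref{lem:certificate}. Write $h=\|h\|u_0$ with $\|u_0\|=1$. Write $M=\sum_{i=1}^n\lambda_iu_iu_i^T$ with $u_1,\dots,u_n$ orthonormal and $|\lambda_1|\ge\dots\ge|\lambda_n|$.
\item Query $u_0$. If the answer $\zeta_0$ is nonzero, replace $z$ by the point of $F$ nearest to $z+w\zeta_0u_0$, and start a new round.
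\item Otherwise, query $u_1,u_2,\dots$ in turn. As soon as the answers satisfy $\zeta_1^2+\dots+\zeta_j^2\ge j$, replace $z$ by the point of $F$ nearest to $z+w\sum_{i=1}^j\zeta_iu_i$, and start a new round.
\item If this does not happen for any $j\le n$, the current piece is a leaf.
\end{enumerate}

\begin{proposition}\label{prop:tree}
Suppose that $0\in F\subseteq\sqrt n\,\B$. Let $w\ge1$, $0<\epsilon\le\frac14$, $\rho=w/\epsilon$, and $\Lambda=2\rho^2$. Let $t\le\ell_\Lambda$ and $\Delta\ge\max_Fq-t$. Then the rule produces a branching tree with at most
\[
(28w^2)^{n/w^2}
\]
leaves and RLT bound at least $t-\epsilon\Delta$. The same holds for $\ell^+_\Lambda$ and the SDP-RLT bound.
\end{proposition}
\begin{proof}
We first count the leaves. On the slab with answer $\zeta$, the number $s=u^T(x-z)$ satisfies
\begin{equation}\label{eq:slab}
s^2-(s-w\zeta)^2\ge w^2\zeta^2,\qquad|s|\le w(|\zeta|+1).
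\end{equation}
Consider a round that ends with a new center, and let $a\ge1$ be the sum of the squares of its answers. This round makes at most $2a$ queries. By \eqref{eq:slab}, it decreases $\|x-z\|^2$ by at least $w^2a$ for every $x$ in the resulting piece, since projecting the center onto $F$ does not increase its distance to $x$. A round that ends in a leaf makes $n+1$ queries, and the sum of the squares of its answers is at most $\|x-z\|^2/w^2$.

Initially, $\|x-z\|^2\le n$. Thus, along any path from the root, the squares of all answers sum to at most $p=\lfloor n/w^2\rfloor$, and there are at most $n'=2p+n+1$ queries. The answers determine the path. Padding them with zeros therefore maps the leaves injectively to integer vectors of length $n'$ and $\ell_1$-norm at most $p$. If $p=0$, there is one leaf. Otherwise $n'+p\le5n$, and the number of leaves is at most
\[
2^p\binom{n'+p}p\le\Big(\frac{28n}p\Big)^p\le(28w^2)^{n/w^2}.
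\]

Now let $K$ be a leaf, and consider the data of its last round. Then $\zeta_0=0$ and $\zeta_1^2+\dots+\zeta_j^2<j$ for all $j$. Let $(x,X)\in\cR(K)\subseteq\cR(F)$. Since $\zeta_0=0$, we have $h^T(x-z)\le w\|h\|$. The pairwise products of the two valid inequalities $\pm u_i^T(x-z)\le w(|\zeta_i|+1)$ imply
\[
|u_i^TX_zu_i|\le w^2(|\zeta_i|+1)^2\le w^2(1+3\zeta_i^2).
\]
As $|\lambda_i|$ is nonincreasing, summation by parts gives $\sum_i|\lambda_i|\zeta_i^2\le\sum_i|\lambda_i|$. Hence $\langle M,X_z\rangle\le4w^2\|M\|_*$. By \eqref{eq:certificate} and $4\epsilon^2\le\epsilon$,
\[
f(x,X)\ge t-\epsilon\rho\|h\|-4\epsilon^2\rho^2\|M\|_*\ge t-\epsilon\Delta .
\]
The same argument applies to $\cR^+$.
\end{proof}

Propositions~\ref{prop:limit} and~\ref{prop:tree} together give the characterization.

\begin{theorem}\label{thm:main}
Fix $\kappa\ge1$. Consider a sequence of $\kappa$-scaled instances whose dimensions $n$ tend to infinity, and targets $t_n$ with $|t_n|=O(n)$. The following statements are equivalent.
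\begin{enumerate}
\item[(i)] There are $(N,d)$-schemes with $N=2^{o(n)}$ and $d=o(n)$ whose RLT bounds are at least $t_n-o(n)$.
\item[(ii)] For suitable parameters, the rule of this section produces branching trees with $2^{o(n)}$ leaves whose RLT bounds are at least $t_n-o(n)$.
\item[(iii)] For every fixed $\Lambda$, we have $\ell_\Lambda\ge t_n-o(n)$.
\end{enumerate}
The same equivalence holds for SDP-RLT bounds and $\ell^+_\Lambda$.
\end{theorem}
\begin{proof}
Clearly, (ii) implies (i). Proposition~\ref{prop:limit} shows that (i) implies (iii), since $\ell_\Lambda$ is nonincreasing in $\Lambda$. Suppose that (iii) holds. A diagonal argument gives $\Lambda_n\to\infty$ and $t'_n=t_n-o(n)$ with $\ell_{\Lambda_n}\ge t'_n$. For large $n$, apply Proposition~\ref{prop:tree} with
\[
\epsilon=\Lambda_n^{-1/4},\qquad w^2=\tfrac12\Lambda_n^{1/2},\qquad t=t'_n,\qquad\Delta=\tfrac32n-t'_n=O(n).
\]
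The tree has $2^{o(n)}$ leaves, and $\epsilon\Delta=o(n)$.
\end{proof}

In particular, whatever a reformulation with $o(n)$ auxiliary variables certifies can be certified, up to $o(n)$, by subexponential branching in the original variables. Example~\ref{ex:converse} below shows that the converse fails.

\section{Implications on Specific Classes of Instances}\label{sec:impl}

In this section, we apply our results to box-constrained instances and to direct sums. We then show that our restriction on the number of auxiliary variables has the right order.

\subsection{Box-Constrained Instances}\label{sec:box}

Let $F=[-1,1]^n$. Then $(0,X)\in\cR(F)$ if and only if all entries of $X$ lie in $[-1,1]$. When $Q$ has small entries, Theorem~\ref{thm:main} gives a dichotomy.

\begin{corollary}\label{cor:diffuse}
Consider a sequence of instances with $F=[-1,1]^n$, $\|Q\|\le1$, $\|c\|\le\sqrt n$, and $\max_{i,j}|Q_{ij}|\to0$.
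\begin{enumerate}
\item[(i)] If $\|Q\|_F^2=o(n)$, then branching trees with $2^{o(n)}$ leaves have RLT bounds $\ell^*-o(n)$.
\item[(ii)] If $\|Q\|_F^2\ge an$ for a constant $a>0$, then the RLT bounds of any schemes with $d+\ln N=o(n)$, divided by $n$, tend to $-\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), note that $\ell_\Lambda\ge\ell^*-\frac12\Lambda\sqrt n\,\|Q\|_F$, and apply Theorem~\ref{thm:main}. For (ii), fix $\Lambda$. The point $(0,-\Lambda Q)$ is feasible in \eqref{eq:ell} for large $n$, so $\ell_\Lambda\le-\frac12\Lambda an$. Apply Proposition~\ref{prop:limit} and let $\Lambda\to\infty$.
\end{proof}

Next, let $H$ be a random symmetric matrix with independent centered Gaussian entries on and above the diagonal, with variance $1/n$ off the diagonal and $2/n$ on it. Let $q(x)=-\frac12x^THx$. With probability tending to one, $\|H\|=2+o(1)$~\cite{AGZ}, so the SDP-RLT bound at the root is at least $-(1+o(1))n$. The optimal value is given by the Parisi formula~\cite{Tal} and is about $-0.763n$. Our next result shows that essentially none of this gap can be closed cheaply.

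\begin{corollary}\label{cor:random}
For each $\epsilon\in(0,1)$, there is $\delta>0$ such that the following holds with probability tending to one. Every $(N,d)$-scheme for $[-1,1]^n$ with $d+\ln N\le\delta n$, even one chosen with knowledge of $H$, has SDP-RLT bound at most $-(1-\epsilon)n$.
\end{corollary}
\begin{proof}
We use the witness of~\cite{MS}. Let $\beta=\epsilon/4$. By the semicircle law, there is $\alpha\in(0,1)$ such that the $\lceil\alpha n\rceil$ largest eigenvalues of $H$ exceed $2(1-\beta)$ with probability tending to one. The span $U$ of the corresponding eigenvectors is uniformly distributed. By concentration on the sphere and a union bound, all diagonal entries of $\Pi_U$ are at most $\alpha/(1-\beta)$ with probability tending to one.

On these events, $X=(1-\beta)\Pi_U/\alpha$ is positive semidefinite with diagonal entries at most $1$, so $(0,X)\in\cR^+(F)$. Therefore,
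\[
\ell^+_{1/\alpha}\le-(1-\beta)^2n\le-(1-\epsilon/2)n .
\]
Apply Proposition~\ref{prop:limit} to the objective $q/3$, with accuracy $\epsilon/6$.
\end{proof}

\subsection{Direct Sums and Higher-Level Relaxations}

Proposition~\ref{prop:embed} does not refer to a particular relaxation, and so it also applies to higher levels of the RLT hierarchy. For $p\ge2$, the \emph{degree-$p$ relaxation} of a polytope $K$ consists of the linear functionals $\cL$ on polynomials of degree at most $p$ such that $\cL(1)=1$ and $\cL$ is nonnegative on every product of at most $p$ affine functions that are nonnegative on $K$. For $p=2$, this is $\cR(K)$. As in Lemma~\ref{lem:push}, an affine map of one polytope into another transports such functionals. The degree-$p$ bound of a scheme is defined as before.

The \emph{direct sum} of $r$ copies of an instance $(q_0,F_0)$ is the problem of minimizing $\sum_{b=1}^rq_0(x_b)$ over $F_0^r$. If $\ell^{(p)}$ is the degree-$p$ bound of one copy, then the degree-$p$ bound of the direct sum is at least $r\ell^{(p)}$.

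\begin{proposition}\label{prop:sum}
For every instance $(q_0,F_0)$, every $p\ge2$, and every $\epsilon>0$, there is $\delta>0$ such that the following holds for all $r$. Every $(N,d)$-scheme for the direct sum of $r$ copies with $d+\ln N\le\delta r$ has degree-$p$ bound at most $r(\ell^{(p)}+\epsilon)$.
\end{proposition}
\begin{proof}
Mix an optimal functional for one copy with the uniform distribution on $F_0$. This gives a feasible $\cL_0$ with $\cL_0(q_0)\le\ell^{(p)}+\epsilon/2$ that is strictly positive on every product of at most $p$ facet inequalities. Its mean is an interior point. After an affine change of variables, the mean is zero and $F_0$ has the form \eqref{eq:P}. Then $P=F_0^r$ also has this form. Let $\cL$ be the product of $r$ copies of $\cL_0$, restricted to polynomials of degree at most $p$. All constants below are independent of $r$.

Let $\omega$ be a product of at most $p$ facet inequalities of $P$. Then $\cL(\omega)\ge c_1>0$. We claim that, whenever $\deg\omega+j\le p$,
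\begin{equation}\label{eq:blocks}
\Big|\cL\Big(\omega\prod_{i=1}^ju_i^Ty\Big)\Big|\le c_2\prod_{i=1}^j\|u_i\| .
\end{equation}
Expand $u_i^Ty=\sum_bu_{i,b}^Ty_b$. The term in which the $i$th factor selects block $b_i$ is bounded by a constant times $\prod_i\|u_{i,b_i}\|$. It vanishes if some block that does not occur in $\omega$ is selected exactly once. Group the remaining terms by the partition of $\{1,\dots,j\}$ that records which $b_i$ coincide. A class $T$ with at least two elements contributes a factor of at most $\sum_b\prod_{i\in T}\|u_{i,b}\|\le\prod_{i\in T}\|u_i\|$. A class $\{i\}$ contributes at most $p\|u_i\|$. This proves \eqref{eq:blocks}.

By \eqref{eq:blocks}, there is a constant $R_0\ge1$ such that $\cL(\omega\prod_{i=1}^j(1-u_i^Ty))\ge0$ whenever all $\|u_i\|\le1/R_0$ and $\deg\omega+j\le p$. Thus $\cL$ is feasible for $P\cap D$, where $D$ is a polytope with $R_0\B\subseteq D\subseteq2R_0\B$.

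Transport $\cL$ into a piece by Proposition~\ref{prop:embed}, with parameters $2R_0$ and $\beta$. Up to the constant term of the objective, its value depends only on its first and second moments. The matrix $\cL(yy^T)$ is block diagonal with bounded norm. If $C(2R_0,\beta)\delta\le\beta^2$, then Lemma~\ref{lem:objective}, applied to a fixed multiple of the objective, shows that the value increases by $O(\beta r)$. Choosing $\beta$ small completes the proof.
\end{proof}

\begin{example}\label{ex:QY}
Let $q_0(x)=-x_1^2+2x_1x_2+x_2^2-2x_2$ and $F_0=[0,1]^2$. By~\cite[Example 3.2]{QY}, the RLT bound is $-\frac32$, while the vertex formulation gives the optimal value $-1$. The vertex formulation of a square needs one auxiliary variable. Thus $r$ auxiliary variables make the RLT relaxation of the direct sum of $r$ copies exact, with value $-r$. By Proposition~\ref{prop:sum}, any scheme with $o(r)$ auxiliary variables and $2^{o(r)}$ pieces has RLT bound at most $-\frac32r+o(r)$.
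\end{example}

\subsection{The Number of Auxiliary Variables}

The behavior in Example~\ref{ex:QY} is general: a linear number of auxiliary variables achieves everything that reformulation can achieve. Let
\[
\ell_B=\min_{x,x'\in F}\left\{\tfrac12x^TQx'+\tfrac12c^T(x+x')\right\}.
\]
This minimum is attained at a pair of vertices, so it is the RLT bound of the vertex formulation by~\cite[Corollary 3.2]{QY}. The first assertion below uses the midpoint construction of~\cite[Proposition 3.2]{QY}, and the second uses linear programming duality in the manner of~\cite{Ya}.

\begin{proposition}\label{prop:dual}
No $(1,d)$-scheme has RLT bound greater than $\ell_B$. There is a $(1,m-n)$-scheme with at most $2m+1$ inequalities whose RLT bound equals $\ell_B$.
\end{proposition}
\begin{proof}
Let $K$ be a $(1,d)$-scheme, and let $v,v'\in K$ project onto a pair that attains $\ell_B$. At the point $(\frac12(v+v'),\frac12(v(v')^T+v'v^T))$, the linearization of $\phi\psi$ equals $\frac12(\phi(v)\psi(v')+\phi(v')\psi(v))$. This point therefore lies in $\cR(K)$, and its objective value is $\ell_B$.

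For the second assertion, let
\[
K=\left\{(x,\lambda):G^Tx\le g,\ \ \lambda\ge0,\ \ G\lambda+\tfrac12(Qx+c)=0,\ \ \tfrac12c^Tx-g^T\lambda\ge\ell_B\right\}.
\]
For fixed $x\in F$, duality for the minimization over $x'$ in the definition of $\ell_B$ shows that $x\in\pi(K)$. The set $K$ is bounded because $F$ is bounded and has an interior point. Since $G$ has rank $n$, the equations eliminate $n$ of the variables $\lambda$. Finally,
\[
q(x)-\ell_B=\lambda^T(g-G^Tx)+\left(\tfrac12c^Tx-g^T\lambda-\ell_B\right)+x^T\left(G\lambda+\tfrac12(Qx+c)\right).
\]
On $\cR(K)$, the linearizations of the first two terms are nonnegative, and that of the third is zero.
\end{proof}

This formulation depends on $\ell_B$, so it does not give an algorithm. It shows that Proposition~\ref{prop:limit} fails without a restriction on $d/n$. For instance, in Corollary~\ref{cor:diffuse}(ii), a formulation with $n$ auxiliary variables has RLT bound $\ell_B\ge-\frac32n$.

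\begin{example}\label{ex:converse}
Let $F=[-1,1]^n$ and $q(x)=(e^Tx)^2/(2n)$. Then $\ell^*=0$ and $\ell_B=-n/2$, so no reformulation has RLT bound above $-n/2$. A single split by the hyperplane $e^Tx=0$ makes the RLT bound exact.
\end{example}

\section{Concluding Remarks}\label{sec:concl}

We characterized the lower bounds that RLT and SDP-RLT relaxations can certify on well-scaled instances with subexponentially many pieces and sublinearly many auxiliary variables. The feasible points of the relaxation at which $X-xx^T$ has bounded spectral norm survive all such schemes approximately. They are the only obstruction, and one eigenvector branching rule overcomes the rest.

Three questions remain. First, our two estimates agree only qualitatively. The tree of Proposition~\ref{prop:tree} has about $\exp(n\ln\Lambda/\Lambda)$ leaves for fixed accuracy, whereas the constant $\delta$ of Proposition~\ref{prop:limit} is exponentially small in a power of $\Lambda$. Second, Proposition~\ref{prop:embed} holds for all polytopes, but Theorem~\ref{thm:main} needs the normalization \eqref{eq:scaled} with a fixed $\kappa$, which excludes simplices of growing dimension. Third, for higher-level relaxations we have only the impossibility result of Proposition~\ref{prop:sum}, and we do not know a matching branching rule.

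\end{document}
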